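# A Sharp Complexity Threshold for Stabilizing Multiplier Networks in State-wise Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-wise safe reinforcement learning (RL) bounds the cost value at every state by a tolerance $d$ and enforces these bounds with a multiplier network. Training tends to oscillate, and existing remedies add a penalty or modify the multiplier update. We ask what such training would have computed if it came to rest, and whether any efficient method can compute it. The rest points are equilibria of a game among the states: no state can raise its return by changing its own action within the tolerance. We determine exactly how far safety must be relaxed to make this condition tractable. For discount factor $\gamma$, an indicator cost and terminal failure, let
$$d^\star=\frac{d}{(1-\gamma)(1+d)}.$$
If cost values up to $d^\star$ are accepted, one linear program suffices. For every bound strictly between $d$ and $d^\star$, the problem is PPAD-complete. At $\gamma=0.99$ and $d=0.1$, the threshold is about $9.09$. The proof nests copies of a hard circuit so that a gate can be ignored only by using up slack needed by the copy beneath it. Approximate rest points remain hard to find with deterministic dynamics and constant accuracy. In contrast, averaging the multiplier over preceding states yields approximate Karush–Kuhn–Tucker (KKT) points of the constrained problem in polynomial time.

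## I. Introduction

Reinforcement learning agents that act in the physical world must limit their risk of failure. The classical model is the constrained Markov decision process (CMDP), which bounds the expected cost from an initial distribution. A finite CMDP is a linear program [1]. Primal-dual training of its scalar multiplier may oscillate, but this is a defect of the update rule. It can be damped by feedback control [2], and augmented Lagrangian methods achieve last-iterate convergence [3].

An average bound leaves individual states unprotected. Feasible actor-critic (FAC) [4] therefore bounds the cost value at each state and learns a state-dependent multiplier. Zhang, Yang, Lyu, Li and Zhang [5] attribute the oscillation of this method to delayed multiplier updates and network generalization. Their augmented Lagrangian multiplier network (ALaM) adds a quadratic penalty and fits the multiplier by regression. They prove convergence when the problem is convex in the policy and each primal problem is solved exactly. The implemented algorithm, SAC-ALaM, instead improves the policy against fixed critics, as FAC does. It uses $\gamma=0.99$ and a default tolerance $d=0.1$. This raises a question that comes before the choice of a stabilizer: *what are the rest points of this training, and can they be found efficiently at all?*

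Several earlier results bear on the question. Cost constraints can break Bellman's principle [6], and treating a time-inconsistent agent as a game among its successive selves goes back to Strotz [7]. Misra et al. [8] study a Lagrangian value iteration in response to this difficulty. Lee et al. [9] show that state-wise constrained policy iteration over deterministic policies can have no fixed point. The closest complexity result is due to Gan and Mandal [10]. They prove that optimizing over stationary policies under continuation constraints is NP-hard for some constant errors in return and cost, and that history-dependent policies admit an approximation scheme. This does not settle the present question, because randomized rest points always exist in our setting and need not be optimal.

PPAD-hardness is known for stationary equilibria of general-sum stochastic games [11], [12], for coarse correlated equilibria with a single controller [13], and for games with coupled constraints [14]. Those models have opposing players or separately specified utilities. Here all states share one reward, one cost and one tolerance. To our knowledge, no hardness result or approximation threshold was known for their equilibria. Our contributions are as follows.

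- We identify the rest points with state-wise equilibria and prove that $d^\star$ is the exact cost bound at which approximate equilibria become tractable (Theorems 1 and 2). This holds for every discount factor and every nontrivial tolerance. For general nonnegative costs, the threshold is $d/(1-\gamma)$.

- We prove hardness at constant accuracy for deterministic dynamics and two actions (Theorem 3). Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, no penalty schedule or multiplier update brings this training approximately to rest in polynomial time on all instances.

- We trace the obstruction to the actor loss. Replacing the multiplier in that loss by its average over preceding states gives a polynomial-time method for approximate KKT points (Theorem 4).

These are worst-case results. They are consistent with the convergence theorems of [5], whose convexity and exact minimization hypotheses we do not impose.

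## II. Preliminaries

### A. Reinforcement learning with state constraints

We consider a finite MDP with states $\mathcal X=\mathcal S\cup\{\dagger\}$, actions $\mathcal A$, transition kernel $P$ and rewards $r(x,a)\in[0,1]$. States in $\mathcal S$ are safe, and the cost is the indicator of the failure state $\dagger$. Write $\omega(x,a)=P(\dagger\mid x,a)$. All data are rational and given explicitly.

**Assumption 1.** The MDP satisfies the following conditions:

1. The state $\dagger$ is absorbing and has zero reward.
2. Every $x\in\mathcal S$ has an action with $\omega(x,a)=0$.

The second condition says that the safe set is control invariant. A policy with zero cost is therefore available, and none of the difficulty below comes from infeasibility. In constructions, $o$ denotes a safe absorbing state with zero reward.

A stationary policy $\pi$ assigns a distribution $\pi_x$ over actions to each state. Let $V,Q$ be its discounted reward values and $F,Q^c$ its discounted cost values. We suppress their dependence on $\pi$ and extend functions of actions linearly to mixed actions $p$. With $D=\gamma/(1-\gamma)$, every safe state satisfies
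$$
Q^c(x,a)=D\,\omega(x,a)+\gamma\sum_{y\in\mathcal S}P(y\mid x,a)F(y)\in[0,D].\tag{1}
$$
For an initial distribution $\mu$ with support $\mathcal S$, the state-wise constrained problem is
$$
\max_\pi\ J(\pi)=\sum_{x\in\mathcal S}\mu(x)V(x)\qquad\text{s.t.}\quad F(x)\le d\quad\forall x\in\mathcal S.\tag{2}
$$
A tolerance $d=0$ simply removes the risky actions, and $d\ge D$ imposes nothing. We therefore fix rational constants $\gamma\in(0,1)$ and $d\in(0,D)$, and put
$$
\delta=\frac dD,\qquad d^\star=\frac{d}{1-\gamma(1-\delta)}=\frac{d}{(1-\gamma)(1+d)}\in(d,D).
$$

### B. Multiplier network training

We give SAC-ALaM [5] exact critics, networks that can represent any table, and a replay buffer covering $\mathcal S$. Let $\alpha\ge0$ be the temperature, $\rho>0$ the penalty factor and $\lambda\ge0$ the multiplier. Let $V_\alpha,Q_\alpha$ be the soft values, which include the entropy bonus $\alpha H$. With the critics held fixed, the actor at $x$ minimizes
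$$
\ell_x(p)=-Q_\alpha(x,p)-\alpha H(p)+\lambda(x)e_x(p)+\frac\rho2e_x(p)^2,\tag{3}
$$
where $e_x(p)=\max\{Q^c(x,p)-d,\,-\lambda(x)/\rho\}$. The multiplier is regressed toward
$$
\lambda^+(x)=\max\{\lambda(x)+\rho(F(x)-d),0\}=\lambda(x)+\rho\,e_x(\pi_x).
$$
We call $(\pi,\lambda)$ a *rest point* if every $\pi_x$ minimizes $\ell_x$ and $\lambda^+=\lambda$. Equivalently, the following residual vanishes:
$$
\operatorname{res}(\pi,\lambda)=\max_{x\in\mathcal S}\Big[\ell_x(\pi_x)-\min_p\ell_x(p)+(1+\lambda(x))\,|e_x(\pi_x)|\Big].
$$

### C. The Pure-Circuit problem

An instance of Pure-Circuit has nodes $[n]$ and gates of two types. Each node is an output of exactly one gate, and cycles are allowed. A solution assigns values in $\{0,1,\bot\}$ to the nodes subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
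- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Deligkas, Fearnley, Hollender and Melissourgos proved that finding a solution is PPAD-complete [15, Theorem 2.1].

## III. Rest points of multiplier networks

The loss (3) charges an action only for the constraint at the state where it is taken. It ignores the constraints at states that lead there. Each state therefore solves its own constrained problem, given the behavior of the others.

### A. State-wise equilibria

**Definition 1.** For $b\ge d$ and $\varepsilon\ge0$, a policy is a *$(b,\varepsilon)$-equilibrium* if every $x\in\mathcal S$ satisfies:

- **(E1)** $F(x)\le b$.
- **(E2)** $Q(x,p)\le V(x)+\varepsilon$ for every mixed action $p$ with $Q^c(x,p)\le d$.

This is a bicriteria notion. The policy may spend $b$, while the deviations against which it is tested may spend only $d$.

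**Lemma 1.** *Let $\rho>0$.*

1. *If $\operatorname{res}(\pi,\lambda)\le\varepsilon$, then $\pi$ is a $\big(d+\varepsilon,\ \varepsilon+\alpha\log|\mathcal A|/(1-\gamma)\big)$-equilibrium.*
2. *For $\alpha=0$, a policy belongs to a rest point if and only if it is a $(d,0)$-equilibrium.*

*Proof.* For the first claim, $F(x)-d\le e_x(\pi_x)\le\varepsilon$. If $Q^c(x,p)\le d$, then $e_x(p)\in[-\lambda(x)/\rho,0]$, so the last two terms of (3) have a nonpositive sum. Since $Q_\alpha\ge Q$, this gives $\ell_x(p)\le-Q(x,p)$. We also have $\ell_x(\pi_x)\ge-V_\alpha(x)-\lambda(x)|e_x(\pi_x)|$. Hence $Q(x,p)\le V_\alpha(x)+\varepsilon$. The claim follows from $V_\alpha\le V+\alpha\log|\mathcal A|/(1-\gamma)$.

One direction of the second claim is now immediate. Conversely, in a $(d,0)$-equilibrium, $\pi_x$ solves the linear program $\max\{Q(x,p):Q^c(x,p)\le d\}$. Duality gives $\lambda(x)\ge0$ such that $\pi_x$ maximizes $Q(x,\cdot)-\lambda(x)Q^c(x,\cdot)$ and $\lambda(x)(F(x)-d)=0$. Thus $\lambda^+=\lambda$. The function $\ell_x$ is convex, with gradient $-Q(x,\cdot)+\lambda^+(x)Q^c(x,\cdot)$ at $\pi_x$, so $\pi_x$ minimizes it. ∎

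The characterization does not involve $\rho$. The same state-wise optimality and complementary slackness conditions describe the rest points of the projected dual ascent underlying FAC.

### B. Equilibria and optimal policies

An equilibrium can be far from solving (2). Take safe states $x_1,x_2,o$. Action $0$ moves from $x_1$ to $x_2$ and from $x_2$ to $o$, without reward. Action $1$ leads to failure, paying $1$ at $x_1$ and a small amount $\xi>0$ at $x_2$.

In a $(d,0)$-equilibrium, $x_2$ plays action $1$ with probability $\delta$. This leaves $x_1$ only the probability $\delta(1-\gamma)/(1-\gamma\delta)$. A feasible alternative takes no risk at $x_2$ and uses probability $\delta$ at $x_1$. As $\xi\to0$, the ratio of the two returns tends to $(1-\gamma)/(1-\gamma\delta)$, which is about $1\%$ at the parameters of [5].

### C. Feasibility from a penalty

For $\kappa:\mathcal S\to[0,\infty)$, call $\pi$ *$\varepsilon$-greedy for $\kappa$* if every $\pi_x$ maximizes $Q(x,\cdot)-\kappa(x)Q^c(x,\cdot)$ to within $\varepsilon$.

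**Lemma 2.** *Let $\pi$ be $\varepsilon$-greedy for $\kappa$, with $\varepsilon\le1$.*

1. *If $\kappa\ge\rho(F-d)$ on $\mathcal S$, then $F\le d+2/(\rho d(1-\gamma)^2)$ on $\mathcal S$.*
2. *If $\kappa(x)=0$ whenever $F(x)<d$, then* (E2) *holds.*

*Proof.* Let $M=\max_{\mathcal S}F$ be attained at $x$, and suppose $M>d$. An action with $\omega(x,a)=0$ has $Q^c(x,a)\le\gamma M$ and $Q(x,a)\ge0$. Comparing $\pi_x$ with it gives
$$
\rho(M-d)(1-\gamma)d\le\kappa(x)(1-\gamma)M\le V(x)+1\le\frac2{1-\gamma}.
$$
This proves the first claim. For the second, $Q^c(x,p)\le d$ implies $Q(x,p)-V(x)\le\varepsilon+\kappa(x)(d-F(x))\le\varepsilon$. ∎

## IV. Complexity analysis

We first give an algorithm for $b=d^\star$, and then show that no smaller bound is tractable unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.

### A. An algorithm at the threshold

**Theorem 1.** *Under Assumption 1, a $(d^\star,0)$-equilibrium can be computed in polynomial time.*

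*Proof.* Restrict each safe state to the polytope $\{p:\omega(x,p)\le\delta\}$. It is nonempty and has at most $|\mathcal A|^2$ vertices. Treat the vertices as actions and solve the resulting unconstrained MDP by linear programming.

A policy optimal from every state satisfies $V(x)\ge Q(x,p)$ throughout the polytope. By (1), the polytope contains every $p$ with $Q^c(x,p)\le d$. Hence (E2) holds with $\varepsilon=0$.

Let $M=\max_{\mathcal S}F$ be attained at $x$, and put $w=\omega(x,\pi_x)\le\delta$. Since $\gamma M\le D$,
$$
M\le wD+\gamma(1-w)M\le d+\gamma(1-\delta)M.
$$
Thus $M\le d^\star$. ∎

### B. The nested circuit construction

Fix a rational $b\in(d,d^\star)$ and a Pure-Circuit instance on $[n]$.

The basic gate is a state that prefers a risky action. The risk it can afford depends on the cost of its successor, so its return carries information about that successor. When $b$ is much larger than $d$, a policy can suppress this information by overspending. However, overspending reduces the slack left for the successors. We therefore place a fresh copy of the circuit beneath each node, and repeat this to a constant depth. We will show that a policy which solves none of the copies overspends along an entire chain.

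Choose an integer $k\ge2$ and a rational $\eta\in(0,\delta/5)$ such that
$$
(1-\eta)(\delta-5\eta)D\sum_{i=0}^{k-1}\big[\gamma(1-\eta)(1-\delta+5\eta)\big]^i>b.\tag{4}
$$
This is possible because the left side tends to $d^\star$ as $\eta\to0$ and $k\to\infty$. The MDP has actions $\{0,1\}$, and all unspecified rewards are zero. Values refer to an arbitrary $(b,\varepsilon)$-equilibrium of the completed MDP.

**Signals.** A *signal* is an ordered pair $\sigma=(y^+,y^-)$ of safe states. Its *reading* is $R(\sigma)=V(y^+)-V(y^-)$. Negation swaps the pair.

The disjunction of $\sigma_0=(y_0^+,y_0^-)$ and $\sigma_1=(y_1^+,y_1^-)$ is a pair of new states $(z^+,z^-)$:

- At $z^+$, action $j$ moves to each of $y_j^+$ and $y_{1-j}^-$ with probability $\delta/2$, and otherwise to $o$.
- At $z^-$, both actions move to each of $y_0^-$ and $y_1^-$ with probability $\delta/2$, and otherwise to $o$.

This implements the standard identity for a maximum of differences of convex functions [16]. Conjunction is defined by De Morgan's law. Every Boolean formula whose leaves are signals thus has a signal of its own.

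We evaluate formulas in Kleene's three-valued logic. A disjunction is true if either argument is true, false if both are false, and otherwise undetermined. Negation exchanges true and false. Depth counts only binary connectives. Put $\theta=\gamma\delta/4$.

**Lemma 3.** *Consider a formula of depth at most $h$. Suppose its true leaves have readings at least $m$, its false leaves have readings at most $-m$, and $\varepsilon\le\theta^hm$. If the formula is true, its reading is at least $\theta^hm$. If it is false, its reading is at most $-\theta^hm$.*

*Proof.* Both actions at $z^+$ cost at most $\gamma\delta D\le d$, and $Q(z^+,j)-V(z^-)=2\theta R(\sigma_j)$. By (E2),
$$
2\theta\max_jR(\sigma_j)-\varepsilon\le R(\sigma_0\vee\sigma_1)\le2\theta\max_jR(\sigma_j).
$$
For $i<h$, a disjunction therefore turns a margin $\theta^im$ into a margin of at least $2\theta^{i+1}m-\varepsilon\ge\theta^{i+1}m$. Negation preserves margins. The claim follows by induction. ∎

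**Formulas.** For each word $\mathbf v\in[n]^k$, introduce a *chain* of states $s_0(\mathbf v),\dots,s_{k-1}(\mathbf v)$, and set $s_k(\mathbf v)=o$. For each chain state $s$ and each $\tau\in\{2,3,4\}$, introduce a *reference state* $s^\tau$. Their transitions are specified below.

Let $\mathbf u$ be a word of length $i<k$. It indexes one copy of the circuit. For a node $v$, define
$$
T_{\mathbf u}(v,\tau)=\bigvee_{\mathbf v\succeq\mathbf uv}\big(s_i^\tau(\mathbf v),\,s_i(\mathbf v)\big),
$$
where $\mathbf v$ ranges over the words of length $k$ with prefix $\mathbf uv$. The gate formula of a node $w$ is
$$
G_{\mathbf u}(w)=
\begin{cases}
\neg\big(T_{\mathbf u}(v,3)\vee T_{\mathbf u}(v',3)\big),& w\text{ is the output of NOR}(v,v'),\\
T_{\mathbf u}(v,2),& w\text{ is the first output of PURIFY}(v),\\
T_{\mathbf u}(v,4),& w\text{ is the second output of PURIFY}(v).
\end{cases}
$$
For $1\le i\le k$, let
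$$
\Phi(v_1\cdots v_i)=\bigwedge_{j=1}^{i}G_{v_1\cdots v_{j-1}}(v_j).
$$
With balanced disjunctions, these formulas have depth at most $h=k+\lceil\log_2(2n^k)\rceil$. We add the states that implement them.

**Scales.** Put $g=\theta^h$, $m_0=\eta/(2k)$ and $\beta_0=0$. For $1\le i\le k$, let
$$
\beta_i=\frac{m_{i-1}}2,\qquad m_i=\frac{\gamma\beta_i\,g\eta\,m_{i-1}}2.
$$
Set $\varepsilon=m_k$. Since $k$ is constant, all these numbers have $O(\log n)$ bits, and $\varepsilon\ge n^{-O(1)}$. The $m_i$ decrease, and $\beta_{i+1}\le\beta_i/2$ for $i\ge1$. For every $i<k$,
$$
\beta_i\le m_0/2,\qquad \varepsilon\le g\eta m_i,\qquad \varepsilon/m_i\le m_0/2.\tag{5}
$$

**Transitions.** At $s_i(\mathbf v)$, let $(y^+,y^-)$ be the signal of $\Phi(v_1\cdots v_i)$. No signal is needed for $i=0$, since $\beta_0=0$.

- Action $1$ moves to $y^+$ with probability $\beta_i$, and otherwise to $\dagger$. It pays reward $1$ if $i=0$.
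- Action $0$ moves to $y^-$ with probability $\beta_i$, and otherwise to $s_{i+1}(\mathbf v)$.

At a reference state $s^\tau$, both actions copy the expected reward and transition law of the mixed action at $s$ that plays $1$ with probability $\delta-\tau\eta$. The only change is that $\dagger$ is replaced by $o$.

The MDP has polynomial size. Among safe states, only action $1$ at a chain state can fail immediately, so Assumption 1 holds.

### C. Hardness below the threshold

For a chain state $s$, write
$$
q(s)=\pi_s(1),\qquad U(s)=Q(s,1)-Q(s,0),\qquad t(s)=\frac{\delta-q(s)}\eta.
$$
Since $V(\dagger)=V(o)=0$, the reference states satisfy
$$
R(s^\tau,s)=(\delta-\tau\eta-q(s))\,U(s)=\eta\,(t(s)-\tau)\,U(s).\tag{6}
$$
Declare a leaf $(s_i^\tau(\mathbf v),s_i(\mathbf v))$ true if its reading is at least $\eta m_i$, false if it is at most $-\eta m_i$, and otherwise undetermined. This gives every formula a truth value. Call a word $\mathbf u$ *open* if it is empty or $\Phi(\mathbf u)$ is true.

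**Lemma 4.** *Let $\mathbf u$ be the prefix of $\mathbf v$ of length $i<k$. If $\mathbf u$ is open, then $U(s_i(\mathbf v))\ge m_i$. If $i\ge1$ and $\Phi(\mathbf u)$ is false, then $U(s_i(\mathbf v))\le-m_i$.*

*Proof.* The reward of every action is at most its probability of moving to $\{\dagger,o\}$. Hence $0\le V\le1$. For $1\le j<k$ we have $V(s_j)\le\beta_j+V(s_{j+1})$, so $V(s_{i+1})\le2\beta_{i+1}=m_i$.

For $i=0$, this gives $U(s_0)=1-\gamma V(s_1)\ge m_0$. For $i\ge1$,
$$
U(s_i)=\gamma\beta_iR(\Phi(\mathbf u))-\gamma(1-\beta_i)V(s_{i+1}).
$$
All leaves of $\Phi(\mathbf u)$ come from levels below $i$. By (5), Lemma 3 applies with $m=\eta m_{i-1}$. The first term is therefore at least $2m_i$ if the formula is true, and at most $-2m_i$ if it is false. The subtracted term lies in $[0,m_i]$. ∎

For a word $\mathbf u$ of length $i<k$ and a node $w$, put
$$
t_{\mathbf u}(w)=\max_{\mathbf v\succeq\mathbf uw}t(s_i(\mathbf v)).
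$$
Define $\operatorname{val}_{\mathbf u}(w)$ to be $0$ if $t_{\mathbf u}(w)\le1$, to be $1$ if $t_{\mathbf u}(w)\ge5$, and to be $\bot$ otherwise. The next lemma shows that false gate formulas are always obeyed in an open copy.

**Lemma 5.** *If $\mathbf u$ is open, has length $i<k$, and $G_{\mathbf u}(w)$ is false, then $\operatorname{val}_{\mathbf u}(w)=0$.*

*Proof.* Fix $\mathbf v\succeq\mathbf uw$ and consider its chain. For $i<j<k$, the formula $\Phi(v_1\cdots v_j)$ contains the false conjunct $G_{\mathbf u}(w)$. Thus $U(s_j)\le-m_j$ by Lemma 4.

We show by backward induction that $F(s_j)\le(k-j)m_0D$ for $i<j\le k$. This is clear for $j=k$. If it holds at $j+1$, then
$$
Q^c(s_j,0)\le\beta_jD+F(s_{j+1})\le\big(k-j-\tfrac12\big)m_0D\le\frac{\eta D}2\le d.\tag{7}
$$
For $j>i$, applying (E2) to action $0$ gives $q(s_j)m_j\le\varepsilon$. Hence $q(s_j)\le m_0/2$ by (5). The bound $F(s_j)\le q(s_j)D+Q^c(s_j,0)$ completes the induction.

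Inequality (7) now also holds at $j=i$. Playing action $1$ at $s_i$ with probability $\delta-\eta/2$ therefore costs at most $d$. By (E2),
$$
\big(\delta-\eta/2-q(s_i)\big)U(s_i)\le\varepsilon.
$$
Since $U(s_i)\ge m_i$, we obtain $q(s_i)\ge\delta-\eta/2-m_0/2\ge\delta-\eta$. Thus $t(s_i)\le1$. ∎

A true gate formula can be disobeyed, but this opens the next copy of the circuit and forces high risk on every chain leading into it.

**Lemma 6.** *Let $\mathbf u$ be open and have length $i<k$. Either $\operatorname{val}_{\mathbf u}$ solves the circuit, or there is a node $w$ such that $\mathbf uw$ is open and $t_{\mathbf u}(w)<5$.*

*Proof.* Suppose there is no such node. If $G_{\mathbf u}(w)$ is true, then $\mathbf uw$ is open, so $\operatorname{val}_{\mathbf u}(w)=1$. If it is false, Lemma 5 gives $\operatorname{val}_{\mathbf u}(w)=0$.

By Lemma 4 and (6), $T_{\mathbf u}(v,\tau)$ is true when $t_{\mathbf u}(v)\ge\tau+1$ and false when $t_{\mathbf u}(v)\le\tau-1$.

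At a NOR gate, two inputs of value $0$ make both tests false, so the output is $1$. An input of value $1$ makes its test true, so the output is $0$.

At a PURIFY gate with input $v$, value $0$ makes both tests false and value $1$ makes both true. In all cases, either $t_{\mathbf u}(v)\ge3$ and the first output is $1$, or $t_{\mathbf u}(v)\le3$ and the second output is $0$. Every gate is satisfied. ∎

We can now prove the main result.

**Theorem 2.** *Fix a rational $b\in(d,d^\star)$. Given an MDP satisfying Assumption 1 and a rational $\varepsilon>0$, finding a $(b,\varepsilon)$-equilibrium is PPAD-complete. Hardness holds with two actions and $\varepsilon=|\mathcal X|^{-C}$, where $C$ depends only on $\gamma$, $d$ and $b$.*

*Proof.* Take a $(b,\varepsilon)$-equilibrium of the constructed MDP. There are polynomially many assignments $\operatorname{val}_{\mathbf u}$, and each can be computed and checked in polynomial time. Suppose none solves the circuit.

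Starting from the empty word, apply Lemma 6 $k$ times. This produces $\mathbf v\in[n]^k$ with $q(s_i(\mathbf v))>\delta-5\eta$ for every $i<k$. Along this chain, $\beta_i\le\eta$ and $\gamma F(s_{i+1})\le D$ give
$$
\begin{aligned}
F(s_i)&\ge(1-\beta_i)\big[q(s_i)D+\gamma(1-q(s_i))F(s_{i+1})\big]\\
&\ge(1-\eta)\big[(\delta-5\eta)D+\gamma(1-\delta+5\eta)F(s_{i+1})\big].
\end{aligned}
$$
Iterating from $F(s_k)=0$ and using (4), we get $F(s_0)>b$. This contradicts (E1) and proves hardness.

For membership, assume $\varepsilon\le1$. Put $\rho=2/((b-d)d(1-\gamma)^2)$ and $\kappa=\rho\max\{F-d,0\}$. Define
$$
\psi_x=Q(x,\cdot)-\kappa(x)Q^c(x,\cdot),\qquad \Gamma(\pi)_x=\operatorname{proj}(\pi_x+\psi_x),
$$
where $\operatorname{proj}$ is Euclidean projection onto the simplex. The map $\Gamma$ sends the policy polytope to itself, is computable in polynomial time, and has a polynomially bounded Lipschitz constant. For such maps, finding a point with $\|\Gamma(\pi)-\pi\|_\infty\le\xi$ is in PPAD [17].

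At such a point, the projection inequality gives
$$
\langle\psi_x,p-\pi_x\rangle\le(2+|\mathcal A|\,\|\psi_x\|_\infty)\,\xi\qquad\text{for all }p.
$$
Since $\|\psi_x\|_\infty$ is bounded by a constant, a suitable $\xi=\Theta(\varepsilon/|\mathcal A|)$ makes $\pi$ $\varepsilon$-greedy for $\kappa$. By Lemma 2, it is a $(b,\varepsilon)$-equilibrium. ∎

Exact equilibria also exist. Take a limit point of $(b,\varepsilon)$-equilibria as $b\downarrow d$ and $\varepsilon\downarrow0$. It satisfies $F\le d$, and (E2) passes to the limit for every $p$ with $Q^c(x,p)<d$. These $p$ are dense among the admissible deviations, because a failure-free action costs at most $\gamma d$.

The threshold extends to other cost signals.

**Corollary 1.** *Consider MDPs with arbitrary costs $c(x,a)\ge0$, a zero-cost action at every state, and a tolerance $d>0$ imposed at every state. A $(d/(1-\gamma),0)$-equilibrium can be found in polynomial time. For every fixed rational $b\in(d,d/(1-\gamma))$, finding a $(b,\varepsilon)$-equilibrium is PPAD-hard for inverse polynomial $\varepsilon$.*

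*Proof.* For the algorithm, solve the MDP restricted to $c(x,p)\le d$, as in Theorem 1. For hardness, choose a rational $d'\in(0,D)$ with $b/d<1/((1-\gamma)(1+d'))$. Take the instances of Theorem 2 with tolerance $d'$ and bound $bd'/d$. Set $c(x,a)=(d/d')D\,\omega(x,a)$ on $\mathcal S$ and $c=0$ at $\dagger$. By (1), this multiplies all cost values on $\mathcal S$ by $d/d'$. ∎

### D. Deterministic dynamics and constant accuracy

The nested construction uses random transitions, as permitted in [4], and an inverse polynomial $\varepsilon$. The dynamics in [5] are deterministic. When $b$ is close to $d$, neither feature is needed.

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $\gamma$ and $d$, such that finding a $(d+\varepsilon_0,\varepsilon_0)$-equilibrium is PPAD-hard for two-action MDPs with deterministic dynamics that satisfy Assumption 1.*

*Proof.* We first rewrite Pure-Circuit as a threshold system. Each node $w$ has inputs $u,v$ and a threshold $\tau_w$. We seek numbers $p_w\in[0,1]$ such that
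$$
\begin{aligned}
\min\{p_u,p_v\}\le\tau_w-\tfrac16&\ \Longrightarrow\ p_w\ge\tfrac56,\\
\min\{p_u,p_v\}\ge\tau_w+\tfrac16&\ \Longrightarrow\ p_w\le\tfrac16.
\end{aligned}\tag{8}
$$
Read $p_w\le1/6$ as $1$, $p_w\ge5/6$ as $0$, and other values as $\bot$. A NOR gate is then a node with threshold $1/2$.

For a PURIFY gate with input $u$, add a node $u'$ with inputs $(u,u)$ and threshold $1/2$. Give the two outputs inputs $(u',u')$ and thresholds $1/3$ and $2/3$. Both copy a pure input. The first is pure if $p_{u'}\ge1/2$, and the second is pure if $p_{u'}\le1/2$. Solving (8) is therefore PPAD-hard.

Let $K$ be a large constant, and put $\beta=\gamma^K$, $\varepsilon_0=\beta^3$ and $\chi=\gamma\delta(1-\delta)$. For each node $w$ with inputs $u,v$, introduce the following states.

- At $s_w$, action $1$ pays $1$ and leads to $\dagger$. Action $0$ leads to $x_w$.
- At $x_w$, action $0$ pays $\beta(\delta+\chi\beta(1-\tau_w))$ and leads to $o$. Action $1$ leads through a corridor of safe states with identical actions, reaching $z_w$ exactly $K-1$ steps after $x_w$.
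- At $z_w$, the two actions lead to $s_u$ and $s_v$.

Other rewards are zero. Fix a $(d+\varepsilon_0,\varepsilon_0)$-equilibrium, and put $p_w=\pi_{x_w}(1)$ and $q_w=\pi_{s_w}(1)$. Constants in $O(\cdot)$ depend only on $\gamma$ and $d$.

A trajectory is rewarded at most once, so $V\le1$ and $V(x_w)\le\beta$. For small $\beta$, action $1$ at $s_w$ is better than action $0$ by at least $1/2$. If $F(s_w)<d$, increasing $q_w$ by $(d-F(s_w))/D$ is an admissible deviation. Thus (E1) and (E2) give $F(s_w)=d+O(\beta^3)$. It follows that $F(x_w)=\beta d\,p_w+O(\beta^3)$ and
$$
q_w=\frac{F(s_w)-\gamma F(x_w)}{D-\gamma F(x_w)}=\delta-\chi\beta p_w+O(\beta^2).
$$
In particular, $V(s_w)=\delta+O(\beta)$ for all $w$. Both action values at $x_w$ are therefore $\beta\delta+O(\beta^2)$, and
$$
V(s_w)=q_w+(1-q_w)\gamma V(x_w)=\delta+\chi\beta(1-p_w)+O(\beta^2).
$$
For small $\beta$, all actions at $x_w$ and $z_w$ cost at most $\gamma(d+\varepsilon_0)\le d$. Applying (E2) at $z_w$ gives
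$$
Q(x_w,1)-Q(x_w,0)=\chi\beta^2\big(\tau_w-\min\{p_u,p_v\}\big)+O(\beta^3).
$$
Under either premise of (8), this difference has the corresponding sign and magnitude at least $\chi\beta^2/12$. By (E2), the worse action has probability at most $12\beta/\chi$, which is at most $1/6$ for large $K$. Hence $(p_w)$ solves (8). ∎

**Corollary 2.** *On these MDPs, it is PPAD-hard to find $\pi$, $\lambda\ge0$, $\rho>0$ and $\alpha\in[0,(1-\gamma)\varepsilon_0/2]$ with $\operatorname{res}(\pi,\lambda)\le\varepsilon_0/2$.*

*Proof.* By Lemma 1, such a policy is a $(d+\varepsilon_0,\varepsilon_0)$-equilibrium. ∎

The corollary restricts only the output, so it covers every architecture, optimizer and penalty schedule. Multiplying the rewards by a constant extends it to any fixed temperature.

The hardness also persists when the multiplier is never updated. Set $\alpha=0$, $\lambda\equiv0$ and $\rho=2/(\varepsilon_0d(1-\gamma)^2)$. A policy with $\langle\nabla\ell_x(\pi_x),\pi_x-p\rangle\le\varepsilon_0$ for all $x$ and $p$ is $\varepsilon_0$-greedy for $\rho\max\{F-d,0\}$. By Lemma 2 and Theorem 3, finding one is PPAD-hard. Removing multiplier delay and generalization error therefore does not remove the obstruction.

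## V. Practical implementations

The lower bounds can be avoided by changing the actor. Define
$$
N(y,x)=\sum_{t\ge0}\gamma^t\Pr(x_t=x\mid x_0=y),\qquad \nu(x)=\sum_{y\in\mathcal S}\mu(y)N(y,x),
$$
and let
$$
\bar\lambda(x)=\frac1{\nu(x)}\sum_{y\in\mathcal S}\mu(y)\lambda(y)N(y,x).\tag{9}
$$
By the policy gradient theorem [18], the derivative of the Lagrangian $-J+\sum_x\mu(x)\lambda(x)(F(x)-d)$ in the direction $\pi'-\pi$ is
$$
-\sum_{x\in\mathcal S}\nu(x)\big\langle\pi'_x-\pi_x,\ Q(x,\cdot)-\bar\lambda(x)Q^c(x,\cdot)\big\rangle.\tag{10}
$$
The correct weight on the cost critic is thus $\bar\lambda(x)$. It is the least-squares regression of $\lambda(x_0)$ on the state at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. Carrying past multipliers forward is the idea behind recursive contracts [19], and a similar weighting appears in emphatic policy gradients [20].

We call $(\pi,\lambda)$ an *$\varepsilon$-KKT point* of (2) if $F\le d+\varepsilon$ on $\mathcal S$, $\lambda(x)=0$ whenever $F(x)<d$, and $\pi$ is $\varepsilon$-greedy for $\bar\lambda$. The following method is conservative policy iteration [21] applied to the quadratic penalty.

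**Algorithm 1** (penalty $\rho$, step size $\zeta$, accuracy $\varepsilon$).

1. Start from a policy that never fails.
2. Evaluate $Q$ and $Q^c$. Set $\lambda=\rho\max\{F-d,0\}$ and compute $\bar\lambda$ by (9).
3. If $\pi$ is $\varepsilon$-greedy for $\bar\lambda$, return $(\pi,\lambda)$.
4. Let $\pi'$ choose a maximizer of $Q(x,\cdot)-\bar\lambda(x)Q^c(x,\cdot)$ at each safe state. Set $\pi\leftarrow(1-\zeta)\pi+\zeta\pi'$ and go to step 2.

**Theorem 4.** *Let $\mu_0=\min_{\mathcal S}\mu$, $\varepsilon\in(0,1]$ and $\rho=2/(\varepsilon\mu_0d(1-\gamma)^2)$. There is a constant $C\ge1$, depending only on $\gamma$, such that under Assumption 1, Algorithm 1 with $\zeta=\mu_0\varepsilon/(C\rho)$ returns an $\varepsilon$-KKT point within $O((\mu_0\varepsilon)^{-3})$ iterations.*

*Proof.* Consider
$$
\Psi(\pi)=-J(\pi)+\frac\rho2\sum_{x\in\mathcal S}\mu(x)\max\{F(x)-d,0\}^2.
$$
Its directional derivative is (10), with $\lambda$ as in step 2.

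Along a segment of policies, the transition matrix $P_\pi$ and the reward vector are affine, and $\|(I-\gamma P_\pi)^{-1}\|_\infty\le1/(1-\gamma)$. Hence $V$, $F$ and their first two derivatives are bounded in terms of $\gamma$. Since $\rho\ge1$, the derivative of $\Psi$ along the segment is $C\rho$-Lipschitz for some $C=C(\gamma)\ge1$.

If the algorithm does not stop, (10) is at most $-\mu_0\varepsilon$, because $\nu\ge\mu$. Step 4 then lowers $\Psi$ by at least $(\mu_0\varepsilon)^2/(2C\rho)$. Initially $\Psi\le0$, and always $\Psi\ge-1/(1-\gamma)$. This gives the iteration bound.

It remains to check feasibility. The strong Markov property gives $N(y,x)\le N(x,x)$, so $\nu(x)\le N(x,x)$. Keeping only the term $y=x$ in (9), we get $\bar\lambda(x)\ge\mu_0\rho(F(x)-d)$. Lemma 2, applied with $\mu_0\rho$ in place of $\rho$, gives $F\le d+\varepsilon$ at termination. ∎

For uniform $\mu$, the running time is polynomial in the input size and $1/\varepsilon$. If $\bar\lambda$ is replaced by $\lambda$ in the definition of an $\varepsilon$-KKT point, Lemma 2 makes every solution a $(d+\varepsilon,\varepsilon)$-equilibrium. By Theorem 3, this single replacement makes the problem PPAD-hard at constant accuracy. Theorem 4 assumes exact evaluation and does not guarantee global optimality.

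## VI. Conclusion

Multiplier networks trained against fixed critics come to rest at equilibria among the states. Under Assumption 1, approximate equilibria can be computed in polynomial time when the cost bound is relaxed to $d/((1-\gamma)(1+d))$, and computing them is PPAD-complete for every smaller bound above $d$. Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, a general efficient stabilization must therefore change the rest points, as averaging the multiplier over preceding states does. The sharp lower bound uses random transitions and inverse polynomial accuracy. Whether the same threshold holds for deterministic dynamics, or at constant accuracy, is not settled here.
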